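# Finite-sample and minimax bounds for minimum contrast estimation in speckle fluorescence microscopy

Claude

*Autonomous unpublished manuscript*

**Résumé** – Liu *et al.* ont établi la consistance d'un estimateur à minimum de contraste en microscopie par éclairements de speckle inconnus. Nous proposons un autre contraste et majorons son erreur pour tout nombre d'images. Nous supposons l'objet positif et borné, le bruit gaussien, les moments d'ordre quatre finis et le spectre du speckle inclus dans la bande passante. Pour un instrument périodique fixé et un speckle pleinement développé, la vitesse obtenue est minimax.

**Abstract** – Liu *et al.* proved the consistency of a minimum contrast estimator computed from $M$ fluorescence images under unknown speckles. We introduce another contrast and bound its error for every $M\ge2$. The object takes values in $[0,b]$, the noise is Gaussian, and the illuminations have finite fourth moments and a spectrum inside the passband. The frequency-weighted mean squared error per pixel is then at most a universal constant times $b^2/M+\tau^2/\sqrt M$, where $\tau$ is the noise level after a linear filter. Every stationary point obeys this bound up to a factor $\log M$. For a fixed periodic instrument with fully developed speckle, this rate, capped at $b^2$, is minimax. When the speckle cutoff is strictly below the optical cutoff, the upper bound holds up to any frequency below their sum, uniformly in the field of view. This disproves a conjecture of Idier *et al.*

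## 1 Introduction

A wide-field microscope transmits no spatial frequency above a cutoff $\nu_{\rm psf}$. Structured illumination microscopy (SIM) [1] moves higher frequencies of the object $\rho$ into the passband by recording
$$y_m=h\star(\rho I_m)+\varepsilon_m,\qquad m=1,\dots,M, \tag{1}$$
where $h$ is the point spread function (PSF), $I_m$ an illumination and $\varepsilon_m$ the electronic noise. In blind SIM [2], the $I_m$ are unknown speckles with known statistics and cutoff $\nu_{\rm spec}$.

For $\nu_{\rm spec}\le\nu_{\rm psf}$, Idier *et al.* [3] showed that the mean and covariance of the data identify $\rho$ below $\max(\nu_{\rm psf},2\nu_{\rm spec})$. They conjectured that the remaining frequencies below $\nu_{\rm psf}+\nu_{\rm spec}$ are only partially identifiable from these moments [3, Sec. IV-A]. When the speckle covariance equals the PSF, Liu *et al.* [4] proved that a Gaussian minimum contrast estimator is consistent. Labouesse *et al.* [5] later showed that the variance image suffices for identifiability in that case, and fast variance-based algorithms exist [6]. We know of no finite-sample error bound for this model. The minimax rates of Xing, Jana and Maleki [7] concern coherent imaging, with Gaussian random forward matrices, white Gaussian speckle and objects bounded away from zero.

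We first extend the theorem of [4], for the same estimator, to all the frequencies that affect the data, provided that the speckle spectrum lies in the passband (Proposition 1). Our main result, Theorem 1, replaces consistency by a finite-sample bound. It uses a different contrast and assumes Gaussian noise and fourth moments. The object may vanish anywhere, and $M$ may be far smaller than the number of pixels. Theorem 2 treats a convex estimator based on the variance image. Theorem 3 gives the resolution and the lower bound in the periodic model.

## 2 Marginal estimation with a logarithmic contrast

With $N$ pixels and $R=\mathrm{Diag}(\rho)$, model (1) and its moments read
$$y_m=HRI_m+\varepsilon_m,\qquad \mu_y=I_0H\rho,\qquad \Gamma_y=HRCRH^T+\sigma^2\mathrm{Id}. \tag{2}$$
The true object $\rho_*$ lies in $\Theta=[0,b]^N$. The quantities $b>0$, $H$, $I_0$, $C$ and $\sigma$ are known. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms, and set $n=M-1$. We assume the following.

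- **(A1)** The $I_m$ are i.i.d., with mean $I_0\mathbf 1$, $I_0>0$, and covariance $C$, $\|C\|\le1$. With $e=I_1-I_0\mathbf 1$, we have $\mathrm{Var}(e^TYe)\le8\|Y\|_F^2$ for all symmetric $Y$.
- **(A2)** The $\varepsilon_m$ are i.i.d. $\mathcal N(0,\sigma^2\mathrm{Id})$ and independent of the $I_m$.
- **(A3)** $\ker H\subseteq\ker C$.

Assumption (A3) contains the case $H=C$ of [4]. The bounds in (A1) hold for any illumination with finite fourth moments after a change of units. For physical speckle, these units do not depend on the field of view.

**Lemma 1.** *Let $I_{1,j}=|\xi_j|^2$, where $\xi$ is centered circular Gaussian with covariance $K$, $K_{jj}=I_0>0$ and $\|K\|\le1$ (fully developed speckle). Then (A1) holds.*

*Proof.* The operator norm is submultiplicative for the entrywise product $\circ$, so $C=K\circ\bar K$ has norm at most 1. By Wick's formula, $\mathrm{Var}(e^TYe)$ equals $2\,\mathrm{Tr}(YCYC)\le2\|Y\|_F^2$ plus six terms, one for each cyclic ordering of four indices. Four of them equal $\mathrm{Tr}[((Y\circ K)K)^2]\le\|Y\|_F^2$. The other two equal $\sum Y_{ij}Y_{kl}(K_{ik}K_{jl})(K_{kj}K_{li})$. This is a quadratic form in $Y$ whose matrix is the entrywise product of two matrices of norm at most 1, so it is also at most $\|Y\|_F^2$. ∎

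Following [3], put $W=C^{1/2}H^+$ and $S=S(\rho)=C^{1/2}RC^{1/2}$, so that $0\preceq S\preceq b\,\mathrm{Id}$ on $\Theta$. By (A3), the filtered images satisfy
$$z_m=Wy_m=C^{1/2}RI_m+W\varepsilon_m,\qquad \mathrm{Cov}(z_m)=S^2+\Sigma,\qquad \Sigma=\sigma^2WW^T. \tag{3}$$

**Proposition 1.** *Assume (A3) and $\sigma>0$. Let the illuminations and the centered noise be independent i.i.d. sequences giving the moments (2), with $I_0>0$. Let $\hat\rho$ minimize over $\Theta$ the criterion of [4],*
$$\log|\Gamma_y|+\frac1M\sum_m(y_m-\mu_y)^T\Gamma_y^{-1}(y_m-\mu_y).$$
*Then $(H\hat\rho,H\hat RC^{1/2})\to(H\rho_*,HR_*C^{1/2})$ almost surely as $M\to\infty$.*

*Proof.* Since $\Theta$ is compact and $\Gamma_y\succeq\sigma^2\mathrm{Id}$, the criterion converges uniformly, almost surely. Up to a constant, its limit is twice the Kullback-Leibler divergence between the Gaussian laws with the true and candidate moments. Every limit point of $\hat\rho$ thus has the true moments $(\mu_y,\Gamma_y)$.

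The mean determines $H\rho$. By (3), $\Gamma_y$ determines $S^2$, and hence $S$. If $Sx=0$, then $R^{1/2}C^{1/2}x=0$, so $HRC^{1/2}$ vanishes on $\ker S$. Therefore
$$HRC^{1/2}=HRC^{1/2}SS^+=(\Gamma_y-\sigma^2\mathrm{Id})W^TS^+$$
is determined as well. ∎

Since $I_m-I_0\mathbf 1$ lies in the range of $C$, this pair determines every noiseless image $HRI_m$. Knowing the illuminations would therefore identify nothing more.

We measure errors by
$$\|\delta\|_C^2=N^{-1}\|S(\delta)\|_F^2 .$$
This is a frequency-weighted squared error per pixel; see (15). Let $\hat F$ be the unbiased sample covariance of the $z_m$, minus $\Sigma$. Let $\tau^2=\|\Sigma\|$, and define
$$\lambda^2=\frac{b^2}{n}+\frac{\tau^2}{\sqrt n},\qquad \phi(s)=\log\Big(1+\frac s\lambda\Big),\qquad \psi(s)=\int_0^s\frac{t^2\,dt}{t+\lambda}.$$
Our contrast is
$$J(\rho)=\mathrm{Tr}\,\psi(S)-\mathrm{Tr}\big(\hat F\phi(S)\big). \tag{4}$$
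It is a regularized form of $\frac12\mathrm{Tr}(S^2-\hat F\log S^2)$, which is the von Neumann divergence [8] up to a factor and a constant. Zwiernik [9] fits covariances with this divergence when their logarithm is linear in the parameter. Here the square root is linear, which makes (4) convex when $\sigma=0$.

## 3 Non-asymptotic analysis

**Definition 1.** *A point $\rho\in\Theta$ is nearly stationary if $\nabla J(\rho)^T(\rho'-\rho)\ge-N\lambda^2$ for all $\rho'\in\Theta$.*

**Theorem 1.** *Assume (A1)–(A3). There is a universal constant $\kappa$ such that, for all $N\ge1$, $M\ge2$ and $\rho_*\in\Theta$:*

*(a) every minimizer $\hat\rho$ of $J$ over $\Theta$ satisfies*
$$\mathbb E\|\hat\rho-\rho_*\|_C^2\le\kappa\Big(\frac{b^2}{M-1}+\frac{\tau^2}{\sqrt{M-1}}\Big)=\kappa\lambda^2;$$

*(b) every nearly stationary point $\hat\rho$ satisfies $\mathbb E\|\hat\rho-\rho_*\|_C^2\le64(1+\log M)\lambda^2$.*

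The proof uses only the filtered model (3). In this section, $\lesssim$ hides a universal constant. We will often use
$$b\le\sqrt n\,\lambda,\qquad \tau^2\le\sqrt n\,\lambda^2. \tag{5}$$

**Step 1: matrix identities.** Write $S_*=S(\rho_*)$, $D=S-S_*$, $G_t=(S+t\,\mathrm{Id})^{-1}$ and $G_t^*=(S_*+t\,\mathrm{Id})^{-1}$. Integrals run over $t\in[\lambda,\infty)$ unless specified. We have $\phi(S)=\int(t^{-1}\mathrm{Id}-G_t)\,dt$, with derivative $\dot\phi_S[D]=\int G_tDG_t\,dt$. The resolvent identity gives
$$\begin{aligned}
\Lambda_\rho&:=\phi(S)-\phi(S_*)=\textstyle\int G_tDG_t^*\,dt,\\
B_\rho&:=\dot\phi_{S_*}[D]-\Lambda_\rho=\textstyle\int G_t^*DG_tDG_t^*\,dt\succeq0,\\
A_\rho&:=\dot\phi_{S_*}[D]-\dot\phi_S[D]\succeq0 .
\end{aligned} \tag{6}$$
The last inequality holds because $A_\rho$ is the sum of $B_\rho$ and the same matrix with $S$ and $S_*$ exchanged.

Since $\|G_t\|\le1/t$, the map $\phi$ is $\lambda^{-1}$-Lipschitz in both the operator and Frobenius norms, and $\|A_\rho\|_F\le2\|D\|_F/\lambda$. Also $\|S(\rho)-S(\rho')\|\le\|\rho-\rho'\|_\infty$. As maps from $\|\cdot\|_\infty$ to the operator norm, $\Lambda_\rho$, $B_\rho$ and $A_\rho$ therefore have Lipschitz constants at most $1/\lambda$, $2/\lambda$ and $2/\lambda+b/\lambda^2$.

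Fix a grid $\mathcal G\subset\Theta$ of $M^{2N}$ points such that every $\rho\in\Theta$ is within sup-distance $b/M^2$ of $\mathcal G$. By (5), rounding $\rho$ to $\mathcal G$ changes each of these three matrices by at most $2/M$ in operator norm. It changes $\|D\|_F^2$ by at most $2Nb^2/M^2\le N\lambda^2$. For random variables $V_\rho$ and $\theta>0$, Jensen's inequality gives
$$\mathbb Ee^{\theta V_\rho}\le1\ \text{ for all }\rho\in\mathcal G\quad\Longrightarrow\quad \mathbb E\max_{\mathcal G}V_\rho\le 2N\theta^{-1}\log M. \tag{7}$$

Finally, $s-\psi'(s)=\lambda s/(s+\lambda)$ lies in $[0,\lambda]$. Hence $\|\psi'(S)-\psi'(S_*)-D\|\le\lambda$, and
$$\begin{aligned}
\mathrm{Tr}\big[(\psi'(S)-\psi'(S_*))D\big]&\ge\|D\|_F^2-\lambda\sqrt N\|D\|_F,\\
\mathrm{Tr}\big[\psi(S)-\psi(S_*)-\psi'(S_*)D\big]&\ge\tfrac12\|D\|_F^2-\lambda\sqrt N\|D\|_F .
\end{aligned} \tag{8}$$
The second line follows by applying the same norm bound along the segment from $S_*$ to $S$ and integrating. Because $\psi'(s)=s^2\phi'(s)$, we also have $\mathrm{Tr}(\psi'(S_*)D)=\mathrm{Tr}(S_*^2\dot\phi_{S_*}[D])$.

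**Step 2: the gradient at the true object.** Apply to the sequence $(z_m)$ an $n\times M$ matrix whose rows are orthonormal and sum to zero. This produces vectors $x_m+\eta_m$, $m\le n$. The $x_m$ depend only on the illuminations, and the $\eta_m$ are i.i.d. $\mathcal N(0,\Sigma)$ and independent of them. Then $\hat F=F_0+F_1+F_2$, where
$$F_0=\frac1n\sum x_mx_m^T,\qquad F_1=\frac1n\sum(x_m\eta_m^T+\eta_mx_m^T),\qquad F_2=\frac1n\sum\eta_m\eta_m^T-\Sigma .$$
We have $\mathbb EF_0=\mathbb E\hat F=S_*^2$. Each of $F_0$, $F_1$ and $\hat F$ has expected nuclear norm at most $N(b^2+2\tau^2)\le2Nn\lambda^2$.

For symmetric $X$, the three variables $\mathrm{Tr}(F_iX)$ are uncorrelated, and
$$n\,\mathrm{Var}\,\mathrm{Tr}(\hat FX)\le8b^2\,\mathrm{Tr}(XS_*XS_*)+4\,\mathrm{Tr}(X\Sigma XS_*^2)+2\,\mathrm{Tr}(X\Sigma X\Sigma). \tag{9}$$
The last two terms are the exact contributions of $F_1$ and $F_2$. For the first, set $Y=R_*C^{1/2}XC^{1/2}R_*$. The variance formula for a sample covariance and (A1) give
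$$\mathrm{Var}\,\mathrm{Tr}(F_0X)=\frac{\mathrm{Var}(e^TYe)}{M}+\frac{2\,\mathrm{Tr}(YCYC)}{Mn}\le\frac8n\|Y\|_F^2 .$$
Moreover $\|Y\|_F^2\le b^2\|R_*^{1/2}C^{1/2}XC^{1/2}R_*^{1/2}\|_F^2=b^2\,\mathrm{Tr}(XS_*XS_*)$, which proves (9).

Take $X=\dot\phi_{S_*}[D]$ and work in an eigenbasis of $S_*$, with eigenvalues $s_i$. By the Cauchy-Schwarz inequality,
$$|X_{ij}|\le\frac{|D_{ij}|}{\sqrt{(s_i+\lambda)(s_j+\lambda)}} .$$
The three terms of (9) are then at most $8b^2$, $4\tau^2b/\lambda$ and $2\tau^4/\lambda^2$ times $\|D\|_F^2$. By (5), these factors are at most $8n\lambda^2$, $4n\lambda^2$ and $2n\lambda^2$.

The space $\mathcal V=\{S(\delta):\delta\in\mathbb R^N\}$ has dimension at most $N$. Let $Z$ be the norm of the linear form $D\mapsto\mathrm{Tr}((\hat F-S_*^2)\dot\phi_{S_*}[D])$ on $(\mathcal V,\|\cdot\|_F)$. Define $Z_0$ likewise, with $F_0$ in place of $\hat F$. Summing over an orthonormal basis of $\mathcal V$ yields
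$$\mathbb EZ^2\le14N\lambda^2,\qquad \mathbb EZ_0^2\le8N\lambda^2. \tag{10}$$

**Step 3: proof of (b).** The matrix $\hat F$ need not be positive semi-definite, so we must control how far $J$ is from being convex. Let $A\succeq0$ and $\theta>0$, and let $a_i$ be the eigenvalues of $\Sigma^{1/2}A\Sigma^{1/2}$. Completing the square shows that, for every fixed $x$,
$$\mathbb E\,e^{-\frac\theta n(x+\eta_1)^TA(x+\eta_1)}\le\prod_i\Big(1+\frac{2\theta a_i}{n}\Big)^{-1/2}\le\exp\Big(-\frac\theta n\sum_i a_i+\frac{\theta^2}{n^2}\sum_i a_i^2\Big).$$
Conditioning on the $x_m$, we obtain
$$\mathbb Ee^{-\theta\,\mathrm{Tr}(\hat FA_\rho)}\le\exp\big(\theta^2\tau^4\|A_\rho\|_F^2/n\big)\le\exp\big(4\theta^2\lambda^2\|D\|_F^2\big).$$
Apply (7) with $\theta=1/(16\lambda^2)$ and add the rounding errors. This gives
$$\mathbb EU_0\le(32\log M+5)N\lambda^2,\qquad U_0:=\sup_\Theta\big[-\mathrm{Tr}(\hat FA_\rho)-\tfrac14\|D\|_F^2\big].$$

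At a nearly stationary point $\rho$, by (6) and (8),
$$\begin{aligned}
N\lambda^2&\ge\nabla J(\rho)^T(\rho-\rho_*)\\
&=\mathrm{Tr}\big[(\psi'(S)-\psi'(S_*))D\big]-\mathrm{Tr}\big((\hat F-S_*^2)\dot\phi_{S_*}[D]\big)+\mathrm{Tr}(\hat FA_\rho)\\
&\ge\tfrac34\|D\|_F^2-(\lambda\sqrt N+Z)\|D\|_F-U_0 .
\end{aligned}$$
Hence $\frac12\|D\|_F^2\le N\lambda^2+(\lambda\sqrt N+Z)^2+U_0$. By (10), $\mathbb E(\lambda\sqrt N+Z)^2\le23N\lambda^2$, and (b) follows.

**Step 4: proof of (a).** Define
$$U_1=\sup_\Theta\big[\mathrm{Tr}(F_1\Lambda_\rho)-\mathrm{Tr}(F_0B_\rho)\big],\qquad U_2=\sup_\Theta\big[\mathrm{Tr}(F_2\Lambda_\rho)-\tfrac14\|D\|_F^2\big].$$
Substituting $\Lambda_\rho=\dot\phi_{S_*}[D]-B_\rho$ in the $F_0$ term of $J$ and using (8), we get
$$J(\rho)-J(\rho_*)\ge\tfrac14\|D\|_F^2-(\lambda\sqrt N+Z_0)\|D\|_F-U_1-U_2 .$$
A minimizer thus satisfies $\frac18\|D\|_F^2\le2(\lambda\sqrt N+Z_0)^2+U_1+U_2$. By (10), it suffices to show that $\mathbb EU_1$ and $\mathbb EU_2$ are $\lesssim N\lambda^2$. Both vanish when $\tau=0$, so assume $\tau>0$.

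*The cross term $U_1$.* Split the integral for $\Lambda_\rho$ in (6) at $t=M\lambda$. For any vector $x$,
$$|\Lambda_\rho x|\le\int_\lambda^{M\lambda}t^{-1/2}\,|G_t^{1/2}DG_t^*x|\,dt+\frac{b|x|}{M\lambda}\le\sqrt{(\log M)\,x^TB_\rho x}+\frac{|x|}{\sqrt M}. \tag{11}$$
Given the $x_m$, the variable $\mathrm{Tr}(F_1\Lambda_\rho)=\frac2n\sum\eta_m^T\Lambda_\rho x_m$ is centered Gaussian. By (11), its variance is at most
$$\frac{8\tau^2}{n}\Big((\log M)\,\mathrm{Tr}(F_0B_\rho)+\frac{\mathrm{Tr}F_0}{M}\Big).$$
So (7) applies with $\theta=n/(4\tau^2\log M)$ and
$$V_\rho=\mathrm{Tr}(F_1\Lambda_\rho)-\mathrm{Tr}(F_0B_\rho)-\frac{\mathrm{Tr}F_0}{M\log M}.$$
Adding the rounding errors and using (5),
$$\mathbb EU_1\le\frac{8N\tau^2\log^2M}{n}+\frac{Nb^2}{M\log M}+8N\lambda^2\lesssim N\lambda^2 .$$

*The noise term $U_2$.* For a standard normal $g$ and $|a|<1/2$, we have $\log\mathbb Ee^{a(g^2-1)}\le a^2/(1-2|a|)$. The Chernoff bound [10, Sec. 2.4] then gives, for symmetric $X$ and $t>0$,
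$$\mathbb P\Big(\mathrm{Tr}(F_2X)>2\tau^2\big(\|X\|_F\sqrt{t/n}+\|X\|\,t/n\big)\Big)\le e^{-t}.$$
By Step 1 and (5), for fixed $\rho,\rho'\in\Theta$, with probability at least $1-e^{-t}$,
$$\mathrm{Tr}\big(F_2(\Lambda_\rho-\Lambda_{\rho'})\big)\le2\lambda\sqrt t\,\|S(\rho-\rho')\|_F+2\lambda^2t\,\|\rho-\rho'\|_\infty/b. \tag{12}$$

We now use Dudley's chaining method. Let $\Theta_r=\{\rho\in\Theta:\|D\|_F\le r\}$. For $j\ge1$, cut $\Theta$ into $2^{jN}$ equal cubes. Also cover the ball of radius $r$ in $\mathcal V$ by at most $(1+2^{j+2})^N$ balls of radius $2^{-j-1}r$. Intersecting the two families partitions $\Theta_r$ into at most $e^{3jN}$ cells. Each cell has diameter at most $2^{-j}b$ for $\|\cdot\|_\infty$ and at most $2^{-j}r$ for $\|S(\cdot)\|_F$.

Choose a point in each cell. Let $\pi_j\rho$ be the point chosen in the cell of $\rho$, and let $\pi_0\rho=\rho_*$. There are at most $e^{6jN}$ pairs $(\pi_j\rho,\pi_{j-1}\rho)$, at distances at most $3\cdot2^{-j}b$ and $3\cdot2^{-j}r$ respectively. For $\omega\ge1$, apply (12) to each pair with $t=(7j+\omega)N$ and sum over $j$. With probability at least $1-e^{-\omega}$,
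$$\sup_{\Theta_r}\mathrm{Tr}(F_2\Lambda_\rho)\le\kappa_1\big(\lambda r\sqrt{\omega N}+\omega N\lambda^2\big),$$
where $\kappa_1$ is universal.

Use this bound for every integer $k\ge0$, with $r=2^k\lambda\sqrt N$ and with $\omega+k$ in place of $\omega$. If $k$ is the first index such that $\rho\in\Theta_r$, then $\frac14\|D\|_F^2\ge(4^{k-2}-1)N\lambda^2$. Hence, with probability at least $1-2e^{-\omega}$,
$$U_2\le N\lambda^2\sup_{k\ge0}\Big[\kappa_12^k\sqrt{\omega+k}+\kappa_1(\omega+k)-4^{k-2}+1\Big]\lesssim\omega N\lambda^2 .$$
Integrating over $\omega$ gives $\mathbb EU_2\lesssim N\lambda^2$, which completes the proof. ∎

Part (b) can be attained in polynomial time. Put $\beta=Nn\lambda^2+n\|\hat F\|_1$. By $0\le\psi''\le1$, the integral formula for $\phi$ and (5), $\beta$ bounds the oscillation of $J$ on $\Theta$. It also bounds the second derivative of $s\mapsto J(\rho+s(\rho'-\rho))$ for $\rho,\rho'\in\Theta$. As long as Definition 1 fails, a Frank-Wolfe step with $s=N\lambda^2/\beta$ lowers $J$ by at least $(N\lambda^2)^2/(2\beta)$. Since $\mathbb E\beta\le3Nn^2\lambda^2$, the number of steps is $O(M^4)$ in probability, uniformly in $N$. Each step costs $O(N^3)$ operations.

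## 4 Pixel based marginal estimator

Suppose that $H=C$, as in [4]. Then $\tau^2=\sigma^2\|H^+\|$, which can grow with $N$ when the transfer function tends to zero at its cutoff. A second estimator avoids this dependence, at the price of a slower rate. As $\lambda\to\infty$, $\lambda J$ tends to the convex criterion
$$J_\infty(\rho)=\tfrac13\mathrm{Tr}\,S^3-\hat v^T\rho,\qquad \hat v=\mathrm{diag}(C^{1/2}\hat FC^{1/2}). \tag{13}$$
The vector $\hat v$ is the variance image of the projected data $HH^+y_m$, with the noise variance subtracted. It corresponds to one-pixel patches in [4]. Criterion (13) has the form of Zwiernik's Bregman estimator [9] with a square-root link. The proof below quantifies the positivity identity of Labouesse *et al.* [5].

**Theorem 2.** *Assume (A1), (A2) and $H=C$. For all $N\ge1$, $M\ge2$ and $\rho_*\in\Theta$, every minimizer $\hat\rho$ of $J_\infty$ over $\Theta$ satisfies*
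$$\mathbb E\|\hat\rho-\rho_*\|_C^2\le\min\Big\{\frac{\sqrt8\,(b^2+\tau^2)}{n^{1/2}},\ \frac{2\,b^{2/3}(b^2+\sigma^2)^{2/3}}{n^{1/3}}\Big\}.$$

*Proof.* Let $\delta=\hat\rho-\rho_*$, $S=S(\hat\rho)$ and $D=S(\delta)$. First-order optimality gives $\mathrm{Tr}((S^2-\hat F)D)\le0$. We also have $\mathrm{Tr}((S^2-S_*^2)D)=\mathrm{Tr}(D^2(S+S_*))$. If $f$ is a unit eigenvector of $D$, then $f^T(S+S_*)f\ge|f^TDf|$. Together with Jensen's inequality, this yields
$$N\|\delta\|_C^3\le\mathrm{Tr}|D|^3\le\mathrm{Tr}\big((\hat F-S_*^2)D\big)=\delta^T(\hat v-\mathbb E\hat v). \tag{14}$$

By (9), the norm $Z'$ of the form $D\mapsto\mathrm{Tr}((\hat F-S_*^2)D)$ on $\mathcal V$ satisfies $\mathbb EZ'^2\le8N(b^2+\tau^2)^2/n$. Inequality (14) gives $\|\delta\|_C^2\le Z'/\sqrt N$, and the first bound follows.

For the second bound, apply (9) to $X=ff^T$, where $f$ is the $j$th column of $C^{1/2}$. We have $|f|\le1$, and $f^T\Sigma f\le\sigma^2$ because $C^{1/2}\Sigma C^{1/2}=\sigma^2HH^+$. Thus $\mathrm{Var}\,\hat v_j\le8(b^2+\sigma^2)^2/n$. Since $|\delta_j|\le b$, (14) gives $\mathbb E\|\delta\|_C^3\le\sqrt8\,b(b^2+\sigma^2)/\sqrt n$. Jensen's inequality concludes the proof. ∎

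## 5 Resolution and optimality

Let the pixels form the periodic grid $(\mathbb Z/L\mathbb Z)^d$, with $d$ fixed and $N=L^d$. For a grid frequency $u\in[-\frac12,\frac12)^d$, write $\tilde\rho(u)=N^{-1}\sum_j\rho_je^{-2\pi iu\cdot j}$. Fix cutoffs $0<\nu_{\rm spec}\le\nu_{\rm psf}$ with $\nu_{\rm psf}+\nu_{\rm spec}<1/2$.

- **(A4)** $H$ and $C$ are circulant, with eigenvalues $h(u),c(u)\in[0,1]$. These vanish for $|u|\ge\nu_{\rm psf}$ and $|u|\ge\nu_{\rm spec}$ respectively. On each ball of smaller radius, they are bounded below by a positive constant for all large $L$.

Circular pupils satisfy (A4). In the Fourier basis, $HRC^{1/2}$ has entries $h(k)\tilde\rho(k-k')\sqrt{c(k')}$, so frequencies $|u|\ge\nu_{\rm psf}+\nu_{\rm spec}$ do not affect the data. Computing $S(\delta)$ in the same basis gives
$$\|\delta\|_C^2=\sum_uw(u)|\tilde\delta(u)|^2,\qquad w(u)=\frac1N\sum_kc(k)c(k-u). \tag{15}$$
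For $\gamma>0$ and large $L$, the weight $w$ is bounded below on $|u|\le2\nu_{\rm spec}-\gamma$, uniformly in $L$. This follows by keeping only the terms with $|k-u/2|\le\gamma/4$.

The minimax error per pixel at resolution $\nu$ is
$$\mathcal R_\nu=\inf_{T}\sup_{\rho_*\in\Theta}\mathbb E\sum_{|u|\le\nu}|T(u)-\tilde\rho_*(u)|^2,$$
where $T$ ranges over all estimators based on $y_1,\dots,y_M$.

**Theorem 3.** *Assume (A1), (A2), (A4), and fix $\nu_{\rm psf}<\nu<\nu_{\rm psf}+\nu_{\rm spec}$. The following hold for all large $L$ and all $M\ge2$. The constants $\kappa_\nu,\kappa_\nu'>0$ and the threshold on $L$ depend only on $d$, $\nu$ and the data in (A4).*

*(a) If $\nu_{\rm spec}<\nu_{\rm psf}$, then*
$$\mathcal R_\nu\le\kappa_\nu\min\Big\{b^2,\ \frac{b^2}{M}+\frac{\sigma^2}{\sqrt M}\Big\}.$$
*This is attained by a number of minimizations of (4) that does not depend on $L$. If instead $H=C$, the bound holds with $\tau$ in place of $\sigma$.*

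*(b) For fully developed speckle as in Lemma 1,*
$$\mathcal R_\nu\ge\kappa'_\nu\Big(\frac{b^2}{NM}+\min\Big\{b^2,\frac{\sigma^2}{\sqrt M}\Big\}\Big).$$

*Proof of (a).* The case $H=C$ follows from Theorem 1, (15) and the trivial bound $\|\hat\rho-\rho_*\|_C\le b$.

Let $\nu_{\rm spec}<\nu_{\rm psf}$. The open balls of radius $2\nu_{\rm spec}$ with centers $|q|<\nu_{\rm psf}-\nu_{\rm spec}$ cover $\{|u|\le\nu\}$. Extract a finite subcover and round its centers to the frequency grid. For some $\gamma>0$ and all large $L$, we obtain a fixed number of grid frequencies $q$ with $|q|\le\nu_{\rm psf}-\nu_{\rm spec}-\gamma$. Every $|u|\le\nu$ is within $2\nu_{\rm spec}-\gamma$ of one of them.

We now apply the three phase shifts of SIM [1] numerically, after acquisition. For each $q$ and each $\vartheta\in\{0,2\pi/3,4\pi/3\}$, let
$$f_j=\tfrac12\big(1+\cos(2\pi q\cdot j+\vartheta)\big),\qquad W_f=C^{1/2}\mathrm{Diag}(f)H^+ .$$
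The matrix $C^{1/2}\mathrm{Diag}(f)$ annihilates all Fourier modes with $|k|>\nu_{\rm psf}-\gamma$. By (A4), $\|W_f\|$ is therefore bounded uniformly in $L$, and
$$W_fy_m=C^{1/2}\mathrm{Diag}(f\rho_*)I_m+W_f\varepsilon_m .$$
This is model (3) for the pointwise product $f\rho_*\in\Theta$, with $\tau$ at most a constant times $\sigma$. By Theorem 1 and (15), we can estimate the Fourier coefficients of $f\rho_*$ on $|u|\le2\nu_{\rm spec}-\gamma$ at the stated rate. The identity
$$\tilde\rho_*(u)=\frac43\sum_\vartheta e^{i\vartheta}\,\widetilde{f\rho_*}(u-q)$$
then gives all the coefficients with $|u|\le\nu$. ∎

Proposition 1 and part (a) disprove the conjecture of [3] for $\nu_{\rm spec}<\nu_{\rm psf}$. The argument also applies in the continuous model of [3]. There too, the band-limited images of $f\rho$ are linear functions of the data, and Property 3 of [3] applies to $f\rho\ge0$.

*Proof of (b).* We prove the two terms separately, starting with the second. We may assume $\sigma>0$.

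Choose a nonzero, smooth, even, nonnegative function supported in $\nu_{\rm psf}<|u|<\nu$. Scale it so that its Fourier coefficients on $\mathbb Z^d$ have $\ell^1$ norm at most 1, and let $g$ be their $L$-periodization. Then $Hg=0$ and $\sum_j|g_j|\le1$. Moreover $g_0$ converges to a positive limit as $L\to\infty$. Consider
$$\rho_\theta=a(\mathbf 1+g\star\theta),\qquad \theta\in[-1,1]^N,\qquad a^2=\tfrac14\min\{b^2,\sigma^2/\sqrt M\}.$$
These objects lie in $[0,2a]^N\subseteq\Theta$ and have their spectrum in $|u|\le\nu$.

We bound the Fisher information of one image for a coordinate $\theta_l$. Put $\delta=\partial\rho_\theta/\partial\theta_l$ and $\Delta=\mathrm{Diag}(\delta)$, so that $H\delta=0$ and $|\delta|\le a$. The image has density $p(y)=\mathbb E\,p_0(y-HRI_1)$, where $p_0$ is the noise density. Since $H\delta=0$,
$$\partial_{\theta_l}p(y)=-\mathbb E\big[e^T\Delta H^T\nabla p_0(y-HRI_1)\big].$$
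Gaussian integration by parts in the field $\xi$ (Stein's identity) gives, for smooth bounded $\Phi$ with bounded gradient,
$$\mathbb E[e_i\Phi(I_1)]=\sum_j\mathbb E[Q_{ij}\,\partial_j\Phi(I_1)],\qquad Q_{ij}=\mathrm{Re}(\bar\xi_iK_{ij}\xi_j).$$
Hence $\partial_{\theta_l}p(y)=\mathbb E\,\mathrm{Tr}\big(Y^T\nabla^2p_0(y-HRI_1)\big)$, with $Y=H\Delta QRH^T$. In other words, the score is the conditional expectation, given the image, of
$$\zeta=\sigma^{-4}\big(\varepsilon_1^TY\varepsilon_1-\sigma^2\,\mathrm{Tr}\,Y\big).$$
We have $\mathbb EQ_{ij}^2\le2|K_{ij}|^2$ and $\sum_j|K_{ij}|^2\le1$. The Fisher information is therefore at most
$$\mathbb E\zeta^2\le\frac{2\,\mathbb E\|Y\|_F^2}{\sigma^4}\le\frac{8a^2\,\mathbb E\|\Delta Q\|_F^2}{\sigma^4}\le\frac{16a^4}{\sigma^4}\le\frac1M .$$

Give the coordinates of $\theta$ independent priors with density $\cos^2(\pi t/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$. The pixel $(\rho_\theta)_l$ is affine in $\theta_l$, with slope $ag_0$. Apply the van Trees inequality [11] conditionally on the other coordinates. Every estimator of this pixel then has Bayes squared error at least $a^2g_0^2/(1+\pi^2)$. Averaging over $l$ and using Parseval's identity gives the second term of (b).

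For the first term, compare the constant objects $b\mathbf 1$ and $tb\mathbf 1$, with $t=1-1/(2\sqrt{NM})$. Replacing the first by the second amounts to replacing $K$ by $tK$. By data processing, the Kullback-Leibler divergence between the two laws of the data is at most
$$MN(t-1-\log t)\le MN(1-t)^2=1/4 .$$
Their zero frequencies differ by $b/(2\sqrt{NM})$. Le Cam's two-point bound gives a risk of at least a universal constant times $b^2/(NM)$. ∎

Consider fully developed speckle in either case of part (a). For a fixed instrument, the two bounds give
$$\mathcal R_\nu\asymp\min\Big\{b^2,\ \frac{b^2}{M}+\frac{\sigma^2}{\sqrt M}\Big\}$$
simultaneously in $M$, $b$ and $\sigma$, with constants that may depend on $N$. If $\nu_{\rm spec}<\nu_{\rm psf}$ and $M\ge(b/\sigma)^4$, the bounds match with constants independent of $N$.

## 6 Conclusion and perspectives

Under (A1)–(A3), the contrast (4) turns the consistency theorem of [4] into an error bound valid for every number of images. For fully developed speckle and a fixed periodic instrument as in Theorem 3, the bound is minimax. With electronic noise, the worst-case root mean squared error beyond the diffraction limit then decays as $M^{-1/4}$. The objects that force this slow rate are faint, with brightness of order $\sigma M^{-1/4}$.

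Several questions remain open. For $H=C$ and $\sigma>0$, the best mean squared error that holds uniformly in $N$ is only located between $M^{-1/2}$ and $M^{-1/3}$. The term $b^2/M$ is matched from below only up to a factor $N$. The polynomial-time guarantee for (4) loses a factor $\log M$, and we prove no rate for the Gaussian criterion of [4]. Photon noise and speckles finer than the PSF are not covered.
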